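# Universally Monotone Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit algorithms whose arms belong to bidders. Such an algorithm is *monotone* if raising a bid never costs the bidder an impression. Against adversarial clicks, recent work obtains near-optimal regret when monotonicity holds on average over the algorithm's coins. We consider *universal* monotonicity, which must hold in every round, for every click sequence and for every outcome of the coins. For general $k$, the best previous bound we know of under this requirement grows as $T^{2/3}$. We give a universally monotone rule with regret $O(\sqrt{kT}\log^{3/2}T)$ for $k$ arms and $T$ rounds. The bound holds with high probability against an adaptive adversary, and it is optimal up to the logarithmic factor. The rule is not computationally efficient.

We then answer a question of Babaioff, Sharma and Slivkins: can a pointwise monotone rule have low regret and also satisfy independence of irrelevant alternatives? For stochastic clicks it can, with regret $O(\sqrt{kT\log T})$. For adversarial clicks and three or more arms, its regret must be $\Omega(T^{5/9})$. If the rule ignores the clicks of agents who bid zero, its regret must be $\Omega(T^{2/3}/\log T)$, and this exponent is tight.

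## 1 Introduction

Bandit algorithms often allocate something that the arms themselves want. In pay-per-click advertising, each arm is an advertiser who bids a value per click. The platform repeatedly shows one ad and sees whether it is clicked. For truthful bidding to be in the advertisers' interest, the allocation must be monotone in the bids. Conversely, Babaioff, Kleinberg and Slivkins [BKS15] showed that any monotone rule can be turned into a mechanism that is truthful in expectation. This led to a learning problem, posed by Slivkins [Sli11]: how much regret does monotonicity cost?

**Accounting for the coins.** For stochastic clicks, a deterministic monotone rule has regret $O(\sqrt{kT\log T})$ [BKS15]. For adversarial clicks, randomization is unavoidable, so monotonicity has two readings. The weaker one, *ex-post monotonicity*, fixes the clicks and averages over the rule's coins. Under this reading, the $T^{2/3}$ bound of [BSS14] was recently improved to $O(\sqrt{kT\log(2k)})$ [EPM26]. The stronger reading fixes the coins as well.

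An example shows why the stronger reading is difficult. Advertiser $i$ leads in the morning, and advertiser $j$ catches up by evening. Suppose $i$ raises her bid. Then $j$ falls further behind in the morning, so a low-regret algorithm shows his ad less often. His morning clicks are now estimated from a smaller sample. For some coins this sample flatters him, and in the evening he takes an impression that $i$ would have won with her lower bid. Averaging over the coins can hide such events, but a guarantee for every seed must exclude them.

One remedy is to take the same samples whatever the bids are. Bad arms are then sampled as often as good ones, which leads to regret of order $T^{2/3}$.

### 1.1 This Work: Monotonicity for Every Seed

We let the samples depend on the bids, subject to one principle:

> *A higher bid may move everyone's score, as long as it moves the bidder's own score up the most.*

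Our rule starts from a coarse estimate of each agent's clicks, which does not depend on the bids. It then adds finer and finer corrections. Each correction is clipped to a short interval and averaged over nearby hypothetical bids. This makes it Lipschitz in the bids, with a small constant, on every input. The rule samples enough to evaluate the hypothetical bids that matter. On typical seeds the clipping has almost no effect, and the scores behave like unbiased estimates.

Under this rule, one agent's bid can influence which of two *other* agents is shown. *Independence of irrelevant alternatives* (IIA) forbids such influence. Babaioff, Sharma and Slivkins asked whether a low-regret rule can be both pointwise monotone and IIA [BSS14, footnote 5 of the arXiv version]. We show that the answer depends on the click model.

### 1.2 Our Contributions

Theorem 1 shows that universal monotonicity costs at most a factor $O(\log^{3/2}T)$ over the $\Omega(\sqrt{kT})$ lower bound for unrestricted algorithms [ACFS02]. Theorem 8 answers the IIA question positively for stochastic clicks. Theorem 9 shows that IIA rules out $\tilde O(\sqrt T)$ regret for adversarial clicks. Thus the influence on third parties in our main rule is necessary.

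| Requirement | Stochastic clicks | Adversarial clicks |
|---|---|---|
| Ex-post monotone | $\sqrt T$ [BKS15] | $\sqrt T$ [EPM26] |
| Universally monotone | $\sqrt T$ [BKS15] | $\sqrt T$ (**Theorem 1**), previously $T^{2/3}$ |
| Universally monotone and IIA | $\sqrt T$ (**Theorem 8**) | at least $T^{5/9}$; exactly $T^{2/3}$ for rules blind to zero bids (**Theorem 9**) |

*Table 1: Optimal regret for fixed $k\ge3$, up to logarithmic factors.*

**Organization.** Section 2 defines the main rule and proves that it is implementable and monotone. Section 3 bounds its regret. Section 4 treats IIA. Section 5 discusses related work and limitations.

## 2 A Universally Monotone Rule

**Preliminaries.** There are $k$ agents and $T$ rounds, with $2\le k\le T$. The agents submit bids $b\in[0,1]^k$ once. A *click table* $c$ has entries $c_j(t)\in\{0,1\}$. In round $t$, a rule chooses an agent $I_t$ using the bids, its random seed and the clicks it has observed. It then observes only $c_{I_t}(t)$. Its regret is
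$$\max_j\sum_{t\le T} b_jc_j(t)-\sum_{t\le T}b_{I_t}c_{I_t}(t).$$
An adaptive adversary may choose $c(t)$ after seeing all earlier rounds.

**Definition (Universal monotonicity).** A rule is *universally monotone* if for every seed, click table, round $t$, bid vector $b$, agent $i$ and $b_i'>b_i$,
$$I_t(b)=i\quad\Longrightarrow\quad I_t(b_i',b_{-i})=i.$$

Equivalently, the rule is a distribution over deterministic rules that are pointwise monotone in the sense of [BSS14].

**Definition (IIA).** A rule is *IIA* if for every seed, click table, $t$, $b$, $i$ and $b_i'$, whenever neither $I_t(b)$ nor $I_t(b_i',b_{-i})$ is $i$, the two are equal.

**Theorem 1.** *For every $\delta\in(0,1)$ there is a universally monotone rule such that, for all bids and every adaptive adversary, with probability at least $1-\delta$ the regret is*
$$O\Big(\sqrt{kT\log T\,\big(\log^2T+\log(1/\delta)\big)}\Big).$$

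Taking $\delta=1/T$ gives expected regret $O(\sqrt{kT}\log^{3/2}T)$.

### 2.1 The rule

**Parameters.** We do not optimize constants. Set
$$\lambda=\lceil\log_2T\rceil,\qquad m=4k\lambda,\qquad \Lambda=7\lambda^2+\ln(1/\delta),\qquad \Delta=4000\sqrt{mT\Lambda}.$$
We will prove a regret bound of $O(\Delta)$. If $\Delta\ge T$, always choosing agent 1 suffices. So assume $\Delta<T$, which implies $T>\Delta>10^7m\Lambda$.

Let $\Delta_\ell=2^\ell\Delta$, and let $L$ be least with $\Delta_L\ge T$. Then $1\le L\le\lambda$ and $\Delta_L<2T$. Level $L$ is the coarsest and level $0$ is the finest. Put
$$a_\ell=\frac{2^{-\ell}}m,\qquad C_\ell=\frac{2^{\ell/2}\Delta}{1000},\qquad \eta=\frac\lambda\Delta,\qquad \rho=\frac1{10T}.$$
Note that
$$\sum_{\ell\ge0}C_\ell/\Delta_\ell\le1/250.\tag{1}$$

**The seed.** Independently in each round, draw independent standard Gumbel variables $g_1,\dots,g_k$ and an independent label. With $q=k/(2k-1)$, each label $(j,\ell)\in[k]\times\{0,\dots,L\}$ has probability $a_\ell/q$. These probabilities sum to at most $1/\lambda$. With the remaining probability there is no label.

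Under label $(j,\ell)$, agent $j$ receives the *bonus* $32\Delta_\ell+(\ln k)/\eta$. All other bonuses are zero. Let $\zeta_i(t)$ be $g_i/\eta$ plus the bonus of agent $i$.

Call the round a *$(j,\ell)$-probe* if its label is $(j,\ell)$ and $g_j+\ln k\ge g_i$ for all $i\ne j$. The second event has probability $q$, so a $(j,\ell)$-probe has probability exactly $a_\ell$. Define
$$x_j^\ell(t)=\frac{c_j(t)}{a_\ell}\,\mathbf 1\{t\text{ is a }(j,\ell)\text{-probe}\},\qquad X_j(t)=\sum_{s\le t}x_j^L(s).$$

**Hypothetical bids.** The effect of a bid grows with the agent's click count, so we track the scale of that count. Let $e_j(t)$ be the largest integer such that
$$B_j(t):=2^{e_j(t)}\Delta\le\Delta+\min\{X_j(t),T\}.$$
Then $0\le e_j(t)\le L$. The scale $B_j(t)$ is nondecreasing in $t$ and does not depend on the bids.

A *bid table* $\beta=(\beta_{j,e})$ assigns a real number to each agent $j$ and each $e\in\{0,\dots,L\}$. We identify $b$ with the table $\beta_{j,e}=b_j$. We use the norm $\|\beta\|=\max_{j,e}2^e\Delta|\beta_{j,e}|$, and write $\mathcal U_\ell(\beta)$ for the uniform distribution on the ball of radius $\Delta_\ell$ around $\beta$.

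**Scores.** We first define the scores from the entire click table. Section 2.2 shows that the observed clicks determine the scores we use.

Write $\operatorname{clip}_J$ for projection onto an interval $J$. For $\ell=L,L-1,\dots,0$, every bid table $\beta$ and $0\le t\le T$, let
$$\begin{aligned}
N_j^\ell(t;\beta)&=\operatorname{clip}_{[B_j(t)/2,\;3B_j(t)]}\Big(\Delta+X_j(t)+\sum_{n=\ell}^{L-1}Y_j^n(t;\beta)\Big),\\
V_j^\ell(t;\beta)&=\operatorname{clip}_{[0,1]}\big(\beta_{j,e_j(t)}\big)\cdot N_j^\ell(t;\beta),\\
S_j^\ell(t;\beta)&=V_j^\ell(t;\beta)-\rho\sum_{s=0}^{t-1}(1-\rho)^{t-1-s}\,V_j^\ell(s;\beta).
\end{aligned}$$
Thus $N$ estimates clicks, $V$ estimates value, and $S$ is a slightly discounted version of $V$. Write $\operatorname{gap}_j^\ell=\max_iS_i^\ell-S_j^\ell$, and
$$D^\ell(t;\beta,\beta')=\max_{n>\ell}\ \max_{s<t}\ \|S^n(s;\beta)-S^n(s;\beta')\|_\infty,$$
where an empty maximum is zero.

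For $\ell<L$, the correction $Y^\ell$ is defined from the scores at levels above $\ell$:
$$\begin{aligned}
w_j^\ell(s;\beta')&=\operatorname{clip}_{[0,1]}\big(11-\operatorname{gap}_j^{\ell+1}(s-1;\beta')/\Delta_\ell\big),\\
A_j^\ell(t;\beta')&=\sum_{s=1}^t w_j^\ell(s;\beta')\big(x_j^\ell(s)-x_j^{\ell+1}(s)\big),\\
Y_j^\ell(t;\beta)&=\mathbb E_{\beta'\sim\mathcal U_\ell(\beta)}\Big[\operatorname{clip}_{[0,1]}\Big(5-\frac{D^\ell(t;\beta,\beta')}{\Delta_\ell}\Big)\cdot\operatorname{clip}_{[-C_\ell,C_\ell]}\big(A_j^\ell(t;\beta')\big)\Big].
\end{aligned}$$
The sum $A^\ell$ trades coarse samples for finer ones in the rounds where $j$ is near the lead. We call the first factor in $Y^\ell$ the *gate*. It discards hypothetical bids whose scores stray too far. The expectation over $\beta'$ is an exact integral and uses no coins.

**The allocation.** In round $t$ the rule chooses
$$I_t=\arg\max_j\big\{S_j^0(t-1;b)+\zeta_j(t)\big\},$$
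breaking ties by index.

The following facts hold for every seed and click table.

- **(F1)** The coefficients of the subtracted sum in $S^\ell$ total at most $1/10$.
- **(F2)** Since $0\le V_j^\ell\le6T$, every gap is below $7T$.
- **(F3)** For $\ell<L$, we have $|\operatorname{gap}_j^0-\operatorname{gap}_j^{\ell+1}|\le2.2\sum_{n\le\ell}C_n\le\Delta_\ell$. This follows from $|Y_j^n|\le C_n$, (F1) and (1).
- **(F4)** In a $(j,\ell)$-probe, $\zeta_j-\zeta_i\ge32\Delta_\ell$ for all $i\ne j$. Hence $j$ is chosen if $\operatorname{gap}_j^0(t-1;b)<32\Delta_\ell$.
- **(F5)** By induction on the level, quantities at time $t$ depend only on rounds up to $t$ and on the entries $\beta_{j,e}$ with $e\le e_j(t)$.

### 2.2 Bandit feedback suffices

**Proposition 2.** *Fix the seed and the bids. Suppose $\tilde c$ agrees with $c$ on the clicks observed in the first $t_0$ rounds of the run on $c$. Then $S^0(t_0;b)$ is the same under $c$ and $\tilde c$.*

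The rule can therefore be run by substituting zero for every unobserved click.

*Proof.* Call a quantity *determined* if it has the same value under both tables. Inequalities below refer to values under $c$. We prove the following claim by downward induction on $\ell$.

> If $t\le t_0$ and $D^\ell(t;\beta,b)\le5\Delta_\ell$, then all scores and corrections of $\beta$ at levels $n\ge\ell$ and times $s\le t$ are determined.

The proposition is the case $\ell=0$, $\beta=b$.

By (F2) and (F4), every level-$L$ probe is observed. So $X$ and $B$ are determined, which proves the claim for $\ell=L$.

Let $\ell<L$. Since $D^{\ell+1}\le D^\ell$, the levels of $\beta$ above $\ell$ are determined by induction. Since $D^\ell$ is nondecreasing in $t$, it suffices to show that $Y^\ell(t;\beta)$ is determined. We show that its integrand is determined for every $\beta'$.

First, suppose $D^\ell(t;\beta,\beta')<5\Delta_\ell$. Then $D^\ell(t;\beta',b)<10\Delta_\ell=5\Delta_{\ell+1}$. By induction, the levels of $\beta'$ above $\ell$ are determined, and hence so are the gate and the weights $w^\ell$. If $w_j^\ell(s;\beta')>0$ for some $s\le t$, then successively
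$$\operatorname{gap}_j^{\ell+1}(s-1;\beta')<11\Delta_\ell,\qquad \operatorname{gap}_j^{\ell+1}(s-1;b)<31\Delta_\ell,\qquad \operatorname{gap}_j^0(s-1;b)<32\Delta_\ell,$$
where the last step is (F3). By (F4), both $x_j^\ell(s)$ and $x_j^{\ell+1}(s)$ are determined. So $A_j^\ell(t;\beta')$ is determined.

Next, suppose $D^\ell(t;\beta,\beta')\ge5\Delta_\ell$, so the gate is zero under $c$. Let $n>\ell$ be the largest level with
$$\max_{s<t}\|S^n(s;\beta)-S^n(s;\beta')\|_\infty\ge5\Delta_\ell.$$
By maximality, $D^n(t;\beta',b)\le10\Delta_\ell\le5\Delta_n$. So level $n$ of $\beta'$ is determined, as is level $n$ of $\beta$. The displayed inequality therefore holds under $\tilde c$, and the gate is zero there too. ∎

### 2.3 Monotonicity holds for every seed

**Proposition 3.** *The rule is universally monotone.*

*Proof.* Fix the seed, the click table, an agent $i$ and $h>0$. For a bid table $\beta$, let $\bar\beta$ be obtained by adding $h$ to every entry of agent $i$. Put $d_t=hB_i(t)$, which is nondecreasing in $t$. We show, for all $\beta$, $j$ and $t$, that
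$$|Y_j^\ell(t;\bar\beta)-Y_j^\ell(t;\beta)|\le\frac{6C_\ell}{\Delta_\ell}\,d_t\quad(\ell<L),\tag{2}$$
$$\|S^\ell(t;\bar\beta)-S^\ell(t;\beta)\|_\infty\le4d_t\quad(\ell\le L).\tag{3}$$

Suppose (2) holds at levels $\ell,\dots,L-1$, which is vacuous for $\ell=L$. By (1), each $N_j^\ell(t)$ changes by at most $d_t/40$. So $V_j^\ell(t)$ changes by at most $d_t/40$ for $j\ne i$, and by at most $3d_t+d_t/40$ for $j=i$. With (F1), this gives (3) at level $\ell$.

Now suppose (3) holds at all levels above $\ell$. The table $\beta$ enters $Y^\ell(t;\beta)$ in two places.

- *The gate.* For fixed $\beta'$, the gate changes by at most $4d_t/\Delta_\ell$. This contributes at most $4C_\ell d_t/\Delta_\ell$.
- *The law of $\beta'$.* Its coordinates are independent, and $\beta'_{i,e}$ is uniform on an interval of length $2^{\ell-e+1}$. By (F5), only $e\le e_i(t)$ matters. On the relevant coordinates, the two laws have total variation distance at most $\sum_{e\le e_i(t)}h2^{e-\ell-1}\le d_t/\Delta_\ell$. The integrand lies in $[-C_\ell,C_\ell]$, so this contributes at most $2C_\ell d_t/\Delta_\ell$.

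This proves (2) at level $\ell$ and completes the induction.

Finally, take $\beta=b$ with $b_i+h\le1$. Since $N_i^0(t)\ge B_i(t)/2$, the value $V_i^0(t)$ increases by at least $d_t/2-d_t/40$. By (F1), the score $S_i^0(t)$ increases by at least
$$(0.475-0.3025)\,d_t>0.17\,d_t.$$
Every other score changes by at most $1.1\,d_t/40<0.03\,d_t$. The perturbations $\zeta$ do not depend on the bids. So if $i$ wins round $t+1$ with bid $b_i$, she wins it with bid $b_i+h$. ∎

## 3 Regret under Universal Monotonicity

Fix the bids and the adversary. Conditional expectations in round $t$ are taken given all earlier rounds and the vector $c(t)$. We use a standard form of Freedman's inequality (see [BLL+11]).

**Lemma 4.** *Let $\theta>0$, and let $M_1,M_2,\dots$ be martingale differences with $M_s\le1/\theta$. With probability at least $1-e^{-\Lambda}$, for all $t$,*
$$\sum_{s\le t}M_s\le\theta\sum_{s\le t}\mathbb E[M_s^2\mid\text{past}]+\Lambda/\theta.$$

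It follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales.

**Lemma 5.** *Fix $j$, $\ell<L$ and predictable weights $w_s\in[-1,1]$. Except with probability $2e^{-\Lambda}$, for all $t\le T$,*
$$\Big|\sum_{s\le t}w_s\big(x_j^\ell(s)-x_j^{\ell+1}(s)\big)\Big|\le C_\ell.$$

*Proof.* The terms have conditional mean zero, magnitude at most $m2^{\ell+1}$ and conditional second moment at most $3m2^\ell$. Apply Lemma 4 to both signs with $\theta=\sqrt{\Lambda/(3m2^\ell T)}$. This is allowed because $(\theta m2^{\ell+1})^2\le4m\Lambda/(3\Delta)\le1$. The resulting bound is $2\sqrt{3m2^\ell T\Lambda}\le C_\ell$. ∎

### 3.1 Gates and clipping rarely matter

Call $\beta'$ an *$\ell$-exception* for $\beta$ if $D^\ell(T;\beta,\beta')>4\Delta_\ell$, or if $|A_j^\ell(t;\beta')|>C_\ell$ for some $j$ and $t$. Call $\beta$ *$\ell$-regular* if its exceptions have measure at most $T^{-5}$ under $\mathcal U_\ell(\beta)$. Both notions depend on the realized seed and clicks.

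Define the predictable weights
$$W_j^\ell(s;\beta)=\mathbb E_{\beta'\sim\mathcal U_\ell(\beta)}\,w_j^\ell(s;\beta').$$
Outside the exceptions, the integrand of $Y^\ell$ equals $A^\ell$. On the exceptions, the two differ by at most $|A_j^\ell|\le T/a_L\le T^2$. So if $\beta$ is $\ell$-regular, then for all $j$ and $t$,
$$\Big|Y_j^\ell(t;\beta)-\sum_{s\le t}W_j^\ell(s;\beta)\big(x_j^\ell(s)-x_j^{\ell+1}(s)\big)\Big|\le T^{-3}.\tag{4}$$

**Lemma 6.** *Except with probability $2kT^{6L}e^{-\Lambda}$, the table $b$ is $\ell$-regular for every $\ell<L$.*

**Intuition.** Proposition 3 controls a change in one agent's bid. A hypothetical table changes all $k$ bids, and adding up the individual bounds would lose a factor $k$. For a fixed pair of tables, martingale concentration avoids this loss.

*Proof.* Put $\nu=2ke^{-\Lambda}$. For $\ell<L$, let $f_\ell$ be the supremum of
$$\Pr\big[D^\ell(T;\beta,\beta')>4r\big]$$
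over $r\ge1$ and deterministic tables with $\|\beta-\beta'\|\le r$. The sequence $f_\ell$ is nonincreasing. Since $N^L$ does not depend on the table, the level-$L$ scores of such a pair differ by at most $3.3r$. Hence $f_{L-1}=0$.

By Lemma 5, a fixed $\beta'$ in the support of $\mathcal U_n(\beta)$ is an $n$-exception with probability at most $f_n+\nu$. Fubini's theorem and Markov's inequality give
$$\Pr[\beta\text{ is not }n\text{-regular}]\le T^5(f_n+\nu).\tag{5}$$

Now fix $\ell<L-1$, $r\ge1$ and a pair with $\|\beta-\beta'\|\le r$. For each $n$ with $\ell<n<L$, consider three events.

1. Both $\beta$ and $\beta'$ are $n$-regular.
2. The set of $z$ with $D^n(T;\beta+z,\beta'+z)>4r$ has measure at most $T^{-5}$ under $\mathcal U_n(0)$.
3. For every $j$, the conclusion of Lemma 5 holds at level $n$ for the weights
$$\operatorname{clip}_{[-1,1]}\Big(\frac{\Delta_n}{9r}\big(W_j^n(s;\beta)-W_j^n(s;\beta')\big)\Big).$$

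They fail with probabilities at most $2T^5(f_n+\nu)$, $T^5f_n$ and $\nu$, respectively. Suppose they all hold.

The second event gives
$$|W_j^n(s;\beta)-W_j^n(s;\beta')|\le8r/\Delta_n+T^{-5}\le9r/\Delta_n,$$
so the clipping in the third event is inactive. With (4), we obtain
$$|Y_j^n(t;\beta)-Y_j^n(t;\beta')|\le9rC_n/\Delta_n+2T^{-3}.$$
By (1), at every level above $\ell$ the two estimates $N$ differ by at most $r/10$. The values $V$ then differ by at most $3.1r$, and the scores by at most $3.41r$. Thus $D^\ell(T;\beta,\beta')\le4r$.

Summing the failure probabilities over $n$ gives
$$f_\ell+\nu\le3LT^5(f_{\ell+1}+\nu)\le T^6(f_{\ell+1}+\nu).$$
Hence $f_0+\nu\le T^{6(L-1)}\nu$. The lemma follows from (5) and a union bound over the levels. ∎

### 3.2 Proof of Theorem 1

By Propositions 2 and 3, only the regret bound remains. We drop the argument $b$ and write $S,V$ for $S^0,V^0$. Let $G_j(t)=\operatorname{gap}_j^0(t-1)$ and $Z_j(t)=\sum_{s\le t}c_j(s)$. Let $p_j(t)$ be the conditional probability that $I_t=j$.

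**The potential.** For $u\in\mathbb R^k$ define
$$\Phi(u)=\mathbb E_{\text{label}}\Big[\frac1\eta\ln\sum_je^{\eta(u_j+\text{bonus}_j)}\Big].$$
By the Gumbel-max identity, $p(t)=\nabla\Phi(S(t-1))$ and $\Phi(u)=\mathbb E\max_j(u_j+\zeta_j)-\mathbb Eg_1/\eta$. The function $\Phi$ is 1-Lipschitz in $\|\cdot\|_\infty$, and adding a constant to all coordinates does not change its gradient.

The expected total bonus is at most $(L+1)(2k/m)\cdot32\Delta+(\ln k)/\eta\le33\Delta$. Therefore
$$\max_ju_j\le\Phi(u)\le\max_ju_j+34\Delta.\tag{6}$$
If $j^*$ maximizes $S(t-1)$, then $G_{I_t}(t)\le\max_j\zeta_j-\zeta_{j^*}$. Taking expectations,
$$\sum_jp_j(t)G_j(t)\le\Phi(0)\le34\Delta.\tag{7}$$
Finally, if $\eta d_j\le1$ for all $j$, then $e^x\le1+x+x^2$ and $\ln(1+x)\le x$ give
$$\Phi(u+d)\le\Phi(u)+\sum_j\partial_j\Phi(u)\,(d_j+\eta d_j^2).\tag{8}$$

**Unbiased increments.** With the conventions $W^{-1}=0$ and $W^L=1$, let
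$$y_j(t)=\sum_{\ell=0}^L\big(W_j^\ell(t)-W_j^{\ell-1}(t)\big)x_j^\ell(t),\qquad v_j(t)=\sum_{\ell=0}^L\frac{\big(W_j^\ell(t)-W_j^{\ell-1}(t)\big)^2}{a_\ell}.$$
Probes are mutually exclusive. So $y_j(t)$ has conditional mean $c_j(t)$ and conditional second moment $c_j(t)v_j(t)$. Put $\theta=\Delta/(40mT)$. Our parameters satisfy
$$|y_j(t)|\le\frac1{a_L}\le\frac1{20\theta},\qquad v_j(t)\le\frac2{a_L}\le\frac1{10\theta},\qquad \eta\le\theta,\qquad \frac\Lambda\theta\le\frac\Delta{10}.$$
Also define
$$Q_t=\sum_jp_j(t)\big(b_jy_j(t)+2\eta y_j(t)^2\big)-b_{I_t}c_{I_t}(t).$$
We have $|Q_t|\le1+1.1\sum_jp_j|y_j|\le3/a_L$. The conditional mean of $Q_t$ is at most $2\theta\sum_jp_jv_j$, and its conditional second moment is at most $2+3\sum_jp_jv_j$.

Apply Lemma 4 with this $\theta$ to the centered $Q_t$, and to $\pm(y_j-c_j)$ and $\pm(x_j^L-c_j)$ for each $j$. Together with Lemma 6, the total failure probability is at most $(6k+1)e^{-\lambda^2}\delta\le\delta$. We assume from now on that none of these events fails.

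**The outer clipping is inactive.** For all $j$ and $t$,
$$\Big|\sum_{s\le t}y_j(s)-Z_j(t)\Big|\le\theta\sum_{s\le t}c_j(s)v_j(s)+\frac\Delta{10}\le\frac{Z_j(t)+\Delta}{10}.\tag{9}$$
The last bound also holds for $|X_j(t)-Z_j(t)|$. Since $Z_j(t)\le T$, it survives replacing $X_j(t)$ by $\min\{X_j(t),T\}$. So $B_j(t)$ lies between $0.45$ and $1.1$ times $Z_j(t)+\Delta$. It follows that $\Delta+\sum_{s\le t}y_j(s)$ lies in $[0.8B_j(t),\,2.5B_j(t)]$.

By (4), the quantity clipped in $N_j^0(t)$ is within $T^{-2}$ of this sum. So the clipping is inactive, and
$$\Big|V_j(t)-b_j\Big(\Delta+\sum_{s\le t}y_j(s)\Big)\Big|\le T^{-2}.\tag{10}$$

**The variance is at most linear in the gap.** Fix $j$ and $t$. Let $\ell^*$ be the least level with $G_j(t)\le\Delta_{\ell^*}$, or $L$ if there is none. Then $2^{\ell^*}\le\max\{1,\,2G_j(t)/\Delta\}$.

For $\ell^*\le\ell<L$, (F3) gives $\operatorname{gap}_j^{\ell+1}(t-1;b)\le2\Delta_\ell$. At any $\beta'$ that is not an $\ell$-exception, this gap is at most $10\Delta_\ell$, so $w_j^\ell(t;\beta')=1$. By regularity, $W_j^\ell(t)\ge1-T^{-5}$.

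Hence the levels above $\ell^*$ contribute at most $m$ to $v_j(t)$. The others contribute at most $m(2^{\ell^*+1}-1)$. Therefore $v_j(t)\le4m(1+G_j(t)/\Delta)$, that is,
$$\theta v_j(t)\le\rho\big(\Delta+G_j(t)\big).\tag{11}$$
With (7), this gives $\theta\sum_jp_j(t)v_j(t)\le3.5\Delta/T$. The bound of Lemma 4 for $Q_t$ now reads
$$\sum_tQ_t\le5\cdot3.5\Delta+2\theta T+\Delta/10\le18\Delta.\tag{12}$$

**Discounting pays for the variance.** The definition of $S$ gives $S(t)=(1-\rho)S(t-1)+V(t)-V(t-1)$. Let
$$U_j(t)=S_j(t)+\rho\sum_{s<t}\max_iS_i(s).$$
Then $p(t)=\nabla\Phi(U(t-1))$ and $U_j(t)=V_j(t)+\rho\sum_{s\le t}G_j(s)$. By (9), (10) and (11), every agent satisfies
$$b_jZ_j(T)\le b_j\sum_ty_j(t)+\rho\sum_tG_j(t)+\Delta/5\le U_j(T)+\Delta.\tag{13}$$

By (10), the increment $U_j(t)-U_j(t-1)$ is within $2T^{-2}$ of $d_j=b_jy_j(t)+\rho G_j(t)$. By (F2), $\rho G_j(t)\le1$, so $\eta d_j\le1$ and $d_j^2\le2y_j(t)^2+2$. We sum (8) over the rounds, and use (6), (7) and $U_j(0)=b_j\Delta$:
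$$\max_jU_j(T)\le35\Delta+\sum_t\big(Q_t+b_{I_t}c_{I_t}(t)\big)+T\big(34\rho\Delta+2\eta+2T^{-2}\big).$$
The last term is at most $4\Delta$. With (12) and (13), the regret is at most $58\Delta$. ∎

**Truthful mechanisms.** We recall the transformation of [BKS15], as restated in [BKS13, Theorem 2.2]. It takes an ex-post monotone rule and a parameter $\mu\in(0,1)$. It returns an individually rational mechanism whose payments use only observed clicks. The mechanism is truthful in expectation for every click table, and it has the same allocation as the rule with probability at least $1-k\mu$. By Theorem 1 we may apply it separately to each seed, with $\mu=\delta/k$.

**Corollary 7.** *There is a pay-per-click mechanism that meets the bound of Theorem 1 with probability at least $1-2\delta$. For every click table and every seed of the learning rule, it is truthful in expectation over the transformation's own coins.*

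## 4 Regret under IIA

### 4.1 Stochastic clicks

Suppose the clicks are independent and agent $j$ has click probability $\mu_j$. In this subsection, regret means $T\max_jb_j\mu_j$ minus the expected reward.

Our rule modifies NewCB [BKS15], from which we take the designated rounds and the nested confidence intervals. We arrange that every round is won by the largest product of a bid and a bid-independent score.

**Theorem 8.** *There is a deterministic rule that is pointwise monotone and IIA, with stochastic regret $O(\sqrt{kT\log T})$. If every suboptimal agent trails the best value $b_j\mu_j$ by at least $\gamma$, the regret is $O(k\log T/\gamma)$.*

*Proof.* Split time into phases of $k$ rounds, with one round of each phase designated for each agent. We first define the rule from the entire click table.

Let $\hat\mu_j(n)$ be the mean click of $j$ in her first $n$ designated rounds, and let $r_n=\sqrt{2\ln T/n}$. Start from the interval $[\underline\mu_j(0),\overline\mu_j(0)]=[0,1]$. Obtain the endpoints of the $n$th interval by projecting $\hat\mu_j(n)\pm r_n$ onto the previous interval. On every click table, these intervals are nonempty and nested, and they have length at most $2r_n$.

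In the round of phase $n+1$ designated for $j$, give $j$ the value $b_j\overline\mu_j(n)$ and each other agent $i$ the value $b_i\underline\mu_i(n)$. Choose the largest value, breaking ties in favor of $j$ and then by index. Each value is nondecreasing in its owner's bid and independent of the other bids. So the rule is pointwise monotone and IIA.

To see that bandit feedback suffices, note that $M(n)=\max_ib_i\underline\mu_i(n)$ is nondecreasing. Suppose $j$ loses her designated round for the first time in phase $n+1$. Then $b_j\overline\mu_j(n)<M(n)$. In all later phases her value is below $M$, whether we update her interval or freeze it. So she neither wins nor attains $M$, and freezing her interval changes no decision. An agent who has never lost a designated round has had all the required clicks observed.

By Hoeffding's inequality, all intervals contain the true means except with probability $2T^{-2}$. In that case, every value in phase $n+1\ge2$ is within $2r_n$ of the corresponding $b_i\mu_i$. So the winner is within $4r_n$ of optimal. Summing $4kr_n$ over $n\le T/k$ gives the first bound. Summing only over the phases with $4r_n\ge\gamma$ gives the second. ∎

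### 4.2 Adversarial clicks

Call a rule *blind to zero bids* if its choices do not depend on the clicks of agents who bid zero. Every rule that sees clicks only through the rewards $b_jc_j(t)$ has this property.

**Theorem 9.** *Let $k\ge3$. Suppose a universally monotone IIA rule has expected regret at most $R$ for all bids and click tables.*

*(a) Then $R=\Omega(T^{5/9})$.*

*(b) If the rule is blind to zero bids, then $R=\Omega(T^{2/3}/\log T)$.*

The exponent in (b) is attained by the familiar rule that separates exploration from exploitation. With probability $\epsilon$ it samples a uniform agent and updates an importance-weighted click count $X_j$. Otherwise it maximizes $b_jX_j+g_j/\eta$. This rule is universally monotone, IIA and blind to zero bids. For $\eta\le\epsilon/k$, the usual exponential-weights analysis bounds its expected regret by $\epsilon T+(\ln k)/\eta+\eta kT/\epsilon$. Tuning gives $O((k\log k)^{1/3}T^{2/3})$.

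**Intuition.** Agents 1 and 2 are nearly tied, and agent 3 bids zero. Imagine instead that agent 3 bids 1, and that she was the best agent until recently. The rule would then have collected few old samples of agent 1. Once agent 3 fades, IIA forces the same choice between 1 and 2 in both scenarios. So even in the first scenario, the rule can make little use of its old samples.

**Setup.** We may assume that $T$ is large and $1\le R\le T/32$. Put $\gamma=8R/T\le1/4$. The *low* bids are $(1,1,0)$ and the *high* bids are $(1,1,1)$. Any further agents bid zero and receive no clicks. All clicks are independent, and agent 2 always has mean $1/2$. Averaging over tables shows that the expected regret against each fixed agent is at most $R$.

We use the following consequence of the chain rule for relative entropy and Pinsker's inequality. Suppose two click laws differ only in entries $(j,s)$ where the first has mean $1/2$ and the second has mean $1/2+\xi_{j,s}$, with $|\xi_{j,s}|\le1/4$. Then the total variation distance between the two runs, up to round $t$, is at most
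$$2\Big(\sum_j\sum_{s\le t}\xi_{j,s}^2\Pr[I_s=j]\Big)^{1/2},\tag{14}$$
where the probabilities are under the first law.

For a sign $\sigma$, let $P^\tau$ be the law in which agent 1 has mean $1/2$ up to round $\tau$ and $1/2+\sigma\gamma$ afterwards, while agent 3 has mean $1/2$. For $\tau\le0$ this is $P^0$. Let $n(J)$ count the rounds of a set $J$ in which agent 1 is chosen under the low bids.

Under $P^0$, the regret bound forces $\mathbb E\,n([T])\ge7T/8$ when $\sigma=+1$, and $\mathbb E\,n([T])\le T/8$ when $\sigma=-1$. So we may fix $\sigma$ with
$$\big|\mathbb E_{P^0}n([T])-\mathbb E_{P^T}n([T])\big|\ge3T/8.\tag{15}$$

For an integer $u\ge1$, partition $[T]$ into blocks $J=((a-1)u,\,au]\cap[T]$, and put $\tau_J=(a-2)u$. If $u\le T$, there are at most $2T/u$ blocks.

Take $\alpha,\kappa\in(0,1/4]$ with $\alpha T\ge R$. Let $P_J^\tau$ agree with $P^\tau$, except that agent 3 has mean $1/2+\alpha$ up to round $\tau_J$ and $1/2-\kappa$ afterwards.

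Finally, let $q_s$ be the probability of choosing agent 1 in round $s$ under the high bids and the constant means $(1/2,\,1/2,\,1/2+\alpha)$. Put $q_s=0$ for $s\le0$. The regret bound gives $\sum_sq_s\le R/\alpha$.

**Lemma 10.** *For every block $J$ and every $\tau\le\tau_J$,*
$$\big|\mathbb E_{P_J^{\tau_J}}n(J)-\mathbb E_{P_J^\tau}n(J)\big|\le\frac{20\alpha T}\kappa+2u\gamma\Big(\sum_{\tau<s\le\tau_J}q_s\Big)^{1/2}.$$

*Proof.* Run the low and high bids on the same seed and table. If the high run does not choose agent 3 in some round, then by monotonicity neither does the low run. By IIA, the two runs then make the same choice.

Under either law, let $E$ be the expected number of rounds after $\tau_J$ in which the high run chooses agent 3. Its regret against agent 2 is at least $\kappa E-(\alpha+\gamma)T$. Hence $E\le(9R+\alpha T)/\kappa\le10\alpha T/\kappa$. Replacing the low run by the high run in both expectations therefore costs at most $20\alpha T/\kappa$.

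The two laws differ only in the clicks of agent 1 during $(\tau,\tau_J]$. Under $P_J^{\tau_J}$, the high run chooses agent 1 in such a round $s$ with probability $q_s$. The count in $J$ is at most $u$, so (14) finishes the proof. ∎

*Proof of Theorem 9(a).* For each block $J$, we follow the expectation of $n(J)$ along the chain
$$P^0,\quad P_J^0,\quad P_J^{\tau_J},\quad P_J^T,\quad P^T.$$

Under $P^0$ or $P^T$, each choice of agent 3 costs the low run at least $1/2$. So it makes at most $2R$ such choices in expectation. Let $z_J$ be the expected number of them that fall in $(\tau_J,\tau_J+2u]$, so that $\sum_Jz_J\le4R$. By (14), the first and last steps each cost at most $2u\sqrt{2R\alpha^2+\kappa^2z_J}$, with $z_J$ taken under the respective law.

The second step is bounded by Lemma 10, and it costs nothing if $\tau_J\le0$. By (14), the third step costs at most $2u\gamma\sqrt{2u}$.

Sum over the blocks, apply Cauchy–Schwarz, and divide by $T$. Then (15) gives
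$$\frac38\le O\Big(\alpha\sqrt R+\kappa\sqrt{\frac{Ru}T}+\frac{\alpha T}{\kappa u}+\gamma\sqrt{\frac R\alpha}+\gamma\sqrt u\Big).$$
Suppose the regret bound holds with $R=\epsilon T^{5/9}$ for a constant $\epsilon<1$. Choose $u=\lceil T^{8/9}\rceil$, $\kappa=T^{-2/9}$ and $\alpha=\epsilon T^{-1/3}$. Every term is then $O(\sqrt\epsilon)$, which is a contradiction for small $\epsilon$. ∎

*Proof of Theorem 9(b).* By blindness, $n(J)$ has the same law under $P^\tau$ and $P_J^\tau$. This lets us use Lemma 10 at many block lengths. Let
$$H(u)=\sum_J\mathbb E_{P^{\tau_J}}n(J),$$
where the sum is over the blocks of length $u$. For $u\ge T$ we have $H(u)=\mathbb E_{P^0}n([T])$.

Put $\epsilon=10^{-3}$, $\lambda=\lceil\log_2T\rceil$ and $u_0=\lceil\lambda R/\epsilon\rceil$. By (14),
$$|H(u_0)-\mathbb E_{P^T}n([T])|\le2\gamma T\sqrt{2u_0}.$$

Now let $u_0\le u<T$. A block $J$ of length $u$ lies in a block $J'$ of length $2u$, and $\tau_{J'}\in\{\tau_J-u,\ \tau_J-2u\}$. Each round belongs to at most two of the intervals $(\tau_{J'},\tau_J]$. Apply Lemma 10 with $\tau=\tau_{J'}$, $\kappa=1/4$ and $\alpha=\epsilon u/(\lambda T)$. Summing over the blocks with Cauchy–Schwarz gives
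$$|H(2u)-H(u)|\le160\epsilon T/\lambda+4\gamma T\sqrt{\lambda R/\epsilon}.$$

At most $\lambda$ doublings take $u_0$ to $T$ or beyond. So (15) yields $3/8\le0.16+O(\lambda\gamma\sqrt{\lambda R})$. Since $\gamma=8R/T$, we conclude that $(\lambda R)^{3/2}=\Omega(T)$. ∎

## 5 Discussion

### 5.1 Further related work

Babaioff, Sharma and Slivkins [BSS14] and Devanur and Kakade [DK09] proved $T^{2/3}$ lower bounds for deterministic truthful bandit mechanisms. For stochastic clicks, NewCB [BKS15] shows that the obstacle lies in computing payments from the observed clicks, since pointwise monotonicity alone is compatible with low regret. Theorem 1 shows that the same compatibility holds for adversarial clicks.

The closest work to Theorem 1 is [EPM26], which also reports a two-arm $O(\sqrt T)$ result due to Omar. The guarantee stated there is ex-post monotonicity, and its logarithmic factor is smaller than ours. We do not improve the regret under that weaker requirement.

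Several ingredients come from earlier work:

- Estimating a quantity by a coarse value plus successive corrections is the multilevel Monte Carlo idea [Gil08].
- Replacing a function that is stable on typical inputs by one that is stable on all inputs is a theme in differential privacy [BBDS13, KNRS13]. Here the replacement must also be computable from the samples that it causes to be taken, which is the purpose of the gate.
- The potential analysis of perturbed leaders follows [ALT15].
- Our discounting plays the role of the confidence bonus in Exp3.P [ACFS02].

### 5.2 Revisiting the scope of the results

The rule of Theorem 1 evaluates nested integrals in dimension $O(k\log T)$. It settles the statistical cost of universal monotonicity up to logarithmic factors, but we do not know a polynomial-time implementation. Estimating the integrals by sampling would not preserve our proof of monotonicity for every seed.

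Monotonicity compares two bid vectors on the same click table. The regret bound permits an adaptive adversary, but we make no incentive claim when a change of bid causes the table itself to change.

Two quantitative gaps remain. We do not know whether a universally monotone rule can achieve adversarial regret $O(\sqrt{kT})$. Also, for IIA rules that do use the clicks of zero bidders, we locate the optimal exponent only between $5/9$ and $2/3$.
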